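\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\one}{\mathbf 1}

\title{The exact cost of an error bar\\ for Monte Carlo on a single sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A price function over a whole range of models can be fitted from one simulated payoff per model, but the fit comes without an error bar. In this paper, we determine how many further simulations an error bar costs. For every bounded payoff, certifying at level $\beta$ that an accurate approximation has $\mathcal L^2$-error below $\eps$ takes
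$$\Big(\sqrt{\tfrac{8}{\pi e}}+o(1)\Big)\,\frac{\sbar^2}{\eps^2}\,\log\frac1\eps\,\log\frac1\beta$$
simulations on average, where $\sbar^2$ is the mean conditional variance of the payoff. One explicit procedure attains this cost for all model families, and no sequential sampling procedure does better for any of them. No smoothness is assumed and the dimension plays no role. The twin Monte Carlo validation in current use needs of the order of $\eps^{-4}$ simulations. We also estimate the error itself at the optimal order of cost, and we find the order of cost when the number of samples per model is fixed in advance.
\end{abstract}

\section{Introduction}

Let $\Gamma$ be a set of models, $\mu$ a probability measure on $\Gamma$ and $X$ a payoff that can be simulated under each $\theta\in\Gamma$. The object of interest is the price function $h_0(\theta):=\E_\theta[X]$. The method MinMC of Detering, Hufnagel and Kr\"uhner \cite{DHK25} draws models $\Theta\sim\mu$, simulates as few as $M=1$ payoffs in each, and fits a function $g$ by least squares, typically with a neural network. Its error is
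$$\delta:=\|g-h_0\|_{\mathcal L^2(\mu)}.$$

A classical Monte Carlo price is delivered with a confidence interval, and a method that is to replace it should have one too. The convergence rate in \cite[Theorem 2.2]{DHK25} does not provide this, since it involves a Hilbert space norm of the unknown $h_0$ and concerns an exact minimizer. The loss does not provide it either, because
\begin{equation}\label{eq:loss}
\E[(X-g(\Theta))^2]=\sbar^2+\delta^2,\qquad \sbar^2:=\E[\Var(X\mid\Theta)],
\end{equation}
where $\sbar^2$ is unknown and usually far larger than $\delta^2$. In the Heston study of \cite{DHK25}, networks trained on at most $600\,000$ samples are checked against benchmarks built from $10^{10}$ or more samples. We ask how much of this effort is necessary.

The standard shortcut is twin Monte Carlo. If $Y_1,Y_2$ are two residuals $X-g(\Theta)$, simulated independently in the same model $\Theta$, then $\delta^2=\E[Y_1Y_2]$. To conclude that $\delta<\eps$, this mean must be known to accuracy $\eps^2$, which takes of the order of $\eps^{-4}$ samples. We show that the optimal cost is only a logarithm above the cost $\eps^{-2}$ of a single price, and we identify its constant. The following table summarizes how the cost of certifying $\delta<\eps$ depends on the number $M$ of samples per model. Each finite entry is both an upper and a lower bound, the first three up to constant factors.

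\begin{center}
\begin{tabular}{|l|l|}
\hline
samples per model & total number of samples\\ \hline
$M=1$ & no number suffices\\
$M=2$ & $\eps^{-4}$\\
best common $M$, of order $1/\eps$ & $\eps^{-3}$\\
varying, but fixed in advance & $\eps^{-2}\log^2(1/\eps)$\\
chosen sequentially & $(\sqrt{8/(\pi e)}+o(1))\,\sbar^2\eps^{-2}\log(1/\eps)\log(1/\beta)$\\ \hline
\end{tabular}
\end{center}

The last line is our main result. It holds for each model family separately, and it depends on that family only through $\sbar^2$, which is the limit of the MinMC training loss \cite[Proposition 2.4]{DHK25}.

The difficulty is that an error of size $\eps$ may consist of a mispricing of size $\Delta$ on a fraction $\eps^2/\Delta^2$ of the models, for any $\Delta$ between $\eps$ and $1$. Our procedure, which we call the sieve, searches all these scales at once. It resimulates a model roughly as long as the sum of its $m$ residuals exceeds one standard deviation of that sum in absolute value. A randomization makes the survival probability exactly proportional to the positive part of an unbiased estimate of the squared mispricing. For the lower bound, we embed the payoffs in Brownian motions and construct an explicit supermartingale which shows that no other allocation collects information faster.

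\subsection{Literature review}

Least squares fitting on single samples is used in \cite{HS20,BBG21} and analyzed in \cite{DHK25}. The choice of $M$ for fitting is studied in \cite{ALL22}. Validation with two conditionally independent samples is due to Cheridito and Gersey \cite{CG21} and to Abbas-Turki, Cr\'epey and Saadeddine \cite{ACS22}. Their confidence bounds for $\delta^2$ have width of order $N^{-1/2}$ after $N$ samples, so they resolve $\delta$ down to $N^{-1/4}$. The same order limits honest confidence balls in Gaussian regression with known variance \cite{Li89}. Our results replace it by $\sqrt{\log N/N}$. Nested estimators of the variance of a conditional expectation with a fixed $M$ are optimized in \cite{SAS11}.

Sequential inner sampling is well established for other functionals of a conditional mean, see \cite{GH19,LV21} and the recent preprints \cite{Cur26,Fee26}. Closest to our question are two lines of work on discrete problems. Blanca, Chen, \v{S}tefankovi\v{c} and Vigoda \cite{BCSV22} test conditional distributions by a search over dyadic scales. In our units its cost is $\eps^{-2}$ up to logarithmic factors, and their lower bound contains no logarithm. The search for a rare biased coin among coins of two types is treated in \cite{CK14} for known parameters. Jamieson, Haas and Recht \cite{JHR16} solve it up to logarithmic factors for unknown parameters and show that a common sample size is wasteful. Proposition~\ref{p:unbounded} below combines the dyadic search with the random walk tests of these papers. To our knowledge, neither the exact order nor the constant was known for the $\mathcal L^2$-error.

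The randomization in the sieve is the reverse time martingale construction of Bernoulli factories by {\L}atuszy\'nski, Kosmidis, Papaspiliopoulos and Roberts \cite{LKPR11}, which builds on \cite{NP05}. We apply it with lower envelope zero and a $U$-statistic as upper envelope. Our contribution is this choice and the proof that it is optimal. The critical role of the boundary $|x|=\sqrt t$ for Brownian motion goes back to Breiman \cite{Bre67} and Shepp \cite{She67}.

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:case} evaluates the finite-sample bounds in an example. The appendix contains the estimates for Brownian motion and for $U$-statistics.

\section{Main results}\label{sec:main}

Let $\Gamma$ be a separable metric space and $\mu$ a Borel probability measure on it. We write $P_\theta$ for the law of the payoff in the model $\theta$, so that $P$ is a probability kernel from $\Gamma$ to $\R$. The approximation $g:\Gamma\to\R$ is measurable and fixed. If it was trained on random data, we condition on these data. Put
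$$D:=h_0-g,\qquad \sigma_\theta^2:=\Var_\theta[X],\qquad \delta^2=\int_\Gamma D^2\,d\mu,\qquad \sbar^2=\int_\Gamma\sigma_\theta^2\,\mu(d\theta).$$

\begin{assumptions}\
\begin{enumerate}[label=(A\arabic*),leftmargin=2cm]
\item\label{A1} The payoff and $g$ take values in a known interval $[0,b]$.
\item\label{A2} The measure $\mu$ has no atoms.
\end{enumerate}
\end{assumptions}

These are in force throughout, except that Proposition~\ref{p:unbounded} relaxes \ref{A1}. Assumption \ref{A2} is needed only for the lower bounds and in Theorem~\ref{t:fixed}. The letter $C$ denotes absolute constants.

A \emph{procedure} knows $\mu$, $b$ and $g$. In each step it chooses a model $\theta$, as a measurable function of its previous observations and of a random seed, and receives an independent draw from $P_\theta$. It may return to earlier models. The total number of draws is denoted by $T$. An \emph{$(\eps,\beta)$-certificate} is a procedure that accepts or rejects $g$ and satisfies
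$$\Pb(\text{accept})\le\beta\quad\text{for every kernel from $\Gamma$ to $[0,b]$ with }\delta\ge\eps.$$

To describe the cost of accepting a good approximation, we fix $P$ and let $g=g_\eps$ improve as $\eps\to0$. We call $(g_\eps)$ \emph{regular with ratio $\rho\in[0,1)$} if
$$\frac{\|h_0-g_\eps\|_{\mathcal L^2(\mu)}}{\eps}\to\rho\quad\text{and}\quad
\lim_{R\to\infty}\limsup_{\eps\to0}\int_\Gamma\Big(\frac{(h_0-g_\eps)^2}{\eps^2}-R\Big)^+d\mu=0.$$
The second condition is automatic if $\rho=0$ or if the $\mathcal L^4(\mu)$-error is $O(\eps)$. It affects only the efficiency of a certificate, never its validity. Finally, let
$$c_*:=\sqrt{\frac8{\pi e}}=0.9678\ldots,\qquad \kl(p,\beta):=p\log\frac p\beta+(1-p)\log\frac{1-p}{1-\beta}.$$

\begin{theorem}\label{t:main}
Fix $\beta\in(0,1)$ and put
$$N_*(\eps):=c_*\,\frac{\sbar^2}{(1-\rho^2)\,\eps^2}\,\log\frac1\eps\,\log\frac1\beta .$$
\begin{enumerate}[label=(\roman*)]
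\item There are $(\eps,\beta)$-certificates, depending only on $\mu,b,g,\eps,\beta$, with the following property. For every $P$ with $\sbar>0$ and every regular $(g_\eps)$ with ratio $\rho$,
$$\Pb(\text{accept})\to1\quad\text{and}\quad\E[T]\le(1+o(1))N_*(\eps)\qquad\text{as }\eps\to0.$$
\item Fix any such $P$ and $(g_\eps)$. Every family of $(\eps,\beta)$-certificates with $\Pb(\text{accept})\to1$ under $P$ satisfies
$$\E[T]\ge(1-o(1))N_*(\eps)$$
under $P$, even if it is designed for this $P$. If only $\liminf\Pb(\text{accept})\ge p>\beta$, the bound holds with $\kl(p,\beta)$ in place of $\log(1/\beta)$.
\end{enumerate}
\end{theorem}

The certificates in (i) are built from the following experiment. For residuals $Y_1,Y_2,\dots$ and $m\ge2$ let
$$U_m:=\frac1{m(m-1)}\sum_{i,j\le m,\ i\neq j}Y_iY_j .$$
For $m\ge3$ let $U_m^{(i)}$ be the same statistic for the $m-1$ values that remain when $Y_i$ is removed from $Y_1,\dots,Y_m$. With $0/0:=0$ we define
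$$r_2:=\frac{U_2^+}{b^2},\qquad J_m:=\frac1m\sum_{i=1}^m\big(U_m^{(i)}\big)^+,\qquad r_m:=\frac{U_m^+}{J_m}\quad(m\ge3).$$
Since $U_m$ is the average of the $U_m^{(i)}$, we have $J_m\ge U_m^+$, and all $r_m$ lie in $[0,1]$.

\medskip\noindent\textbf{The sieve of depth $M$.} Draw $\Theta\sim\mu$ and simulate independent residuals $Y_i=X_i-g(\Theta)$ in this model, one at a time. After the $m$-th draw, $2\le m\le M$, keep the model with probability $r_m$ and stop otherwise. The model \emph{survives step $m$} if it was kept at the steps $2,\dots,m$.

\begin{proposition}\label{p:sieve}
For every kernel and $2\le m\le M$,
\begin{equation}\label{eq:sieve}
\Pb(\text{the model survives step }m\mid\Theta,U_m)=\frac{U_m^+}{b^2}.
\end{equation}
Consequently, the probability $p_m$ of surviving step $m$ and the number $T_M$ of draws satisfy
$$\delta^2\le b^2p_m\le\delta^2+\frac{\sbar^2}{m},\qquad \E[T_M]\le2+\frac{M\delta^2+\sbar^2\log M}{b^2}.$$
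\end{proposition}

\begin{remark}\label{r:binomial}
The number of survivors among $n$ independent sieves is binomial with parameter $p_M\ge\delta^2/b^2$. Hence $b^2$ times any exact upper confidence limit for a binomial parameter is an upper confidence limit for $\delta^2$. This holds for all $n$ and $M$, without any asymptotic approximation.
\end{remark}

The sieve also gives a two-sided error bar for an arbitrary approximation.

\begin{theorem}\label{t:estimate}
Let $0<\eps\le b/2$ and $\beta\in(0,1)$. There is a procedure with
$$T\le C\,\frac{b^2}{\eps^2}\log\frac b\eps\log\frac2\beta$$
whose output $\hat\delta$ satisfies $\Pb(|\hat\delta-\delta|>\eps)\le\beta$ for every kernel and every $g$.
\end{theorem}

An estimator with accuracy $\eps/3$ yields an $(\eps,\beta)$-certificate that accepts $g=h_0$ with probability at least $1-\beta$. So for $\beta\le1/4$ and $\eps\to0$ the bound is optimal up to the value of $C$, by Theorem~\ref{t:main}(ii) with $\sbar=b/2$.

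\begin{corollary}\label{c:stop}
Let $0<\eps\le b/2$, and consider any training method that returns a function $g_N:\Gamma\to[0,b]$ from $N$ draws. It can be equipped with a stopping rule such that, for every kernel, a function with error above $\eps$ is returned with probability at most $\beta$. If $\Pb(\|g_N-h_0\|_{\mathcal L^2(\mu)}>\eps/2)\le1/8$ for all $N\ge N_{\rm fit}$, the expected total number of draws is at most
$$C\Big(N_{\rm fit}+\frac{b^2}{\eps^2}\log\frac b\eps\log\frac2\beta\Big).$$
The rule does not need to know $N_{\rm fit}$.
\end{corollary}

This applies to MinMC with its output clipped to $[0,b]$. The guarantee remains true if $h_0$ lies outside the assumed Hilbert space or if the optimizer fails.

Next, we show that sequential sampling is necessary. A procedure has a \emph{fixed design} if it selects distinct models $\theta_1,\dots,\theta_n$ and sample sizes $M_1,\dots,M_n$, possibly at random, before it sees any payoff. A \emph{test} is an $(\eps,1/4)$-certificate that accepts with probability at least $3/4$ whenever $\delta\le\eps/40$.

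\begin{theorem}\label{t:fixed}
Let $N$ be the least number such that for every $g$ there is a test with a fixed design and $\sum_iM_i\le N$. The following holds for all small $\eps$, where $\asymp$ hides factors that depend only on $b$.
\begin{enumerate}[label=(\roman*)]
\item If all $M_i$ must equal $1$, then $N=\infty$.
\item If all $M_i$ must equal a given $M\ge2$, then $N\asymp M^{-1}\eps^{-4}+M\eps^{-2}$.
\item If the $M_i$ are arbitrary, then $N\asymp\eps^{-2}\log^2(1/\eps)$.
\end{enumerate}
\end{theorem}

We prove the sharp constant only under \ref{A1}. The order of the cost persists for unbounded payoffs.

\begin{proposition}\label{p:unbounded}
Instead of \ref{A1}, assume that $|D(\theta)|\le b$ and $\sigma_\theta\le b$ for all $\theta$, and let $0<\eps\le b/2$. There is a procedure that rejects with probability at least $3/4$ if $\delta\ge\eps$. If $\delta\le\eps/40$, it accepts with probability at least $3/4$ and $\E[T]\le Cb^2\eps^{-2}\log(b/\eps)$.
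\end{proposition}

\begin{example}
Puts, digital options and call spreads satisfy \ref{A1} in every model, including path dependent versions and infinite-dimensional $\Gamma$. The Black--Scholes and Heston calls of \cite{DHK25} reduce to puts by put--call parity. If $g$ is a constant reference price, then $\delta$ is the root mean square deviation of the model prices from it, and Theorem~\ref{t:estimate} estimates this measure of model risk.
\end{example}

\begin{remark}
The lower bounds concern procedures that access the payoff only through independent draws. They do not cover methods that use common random numbers, a formula for the payoff, or a known bound on a smoothness norm of $h_0$. Smoothness without such a bound does not help in general, see Remark~\ref{r:smooth}.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

Throughout this section, $L:=\log(1/\eps)$. We start with the sieve.

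\begin{proof}[Proof of Proposition~\ref{p:sieve}]
Imagine that the whole sequence $Y_1,Y_2,\dots$ is generated in advance. Given this sequence and $\Theta$, the model survives step $m$ with probability $W_m:=r_2\cdots r_m$. Let $\mathcal G_m$ be generated by $\Theta$, the order statistics of $Y_1,\dots,Y_m$, and $Y_{m+1},Y_{m+2},\dots$. Then $\mathcal G_m\subseteq\mathcal G_{m-1}$, and $U_m$ and $r_m$ are $\mathcal G_m$-measurable. Exchangeability gives $\E[U_{m-1}^+\mid\mathcal G_m]=J_m$.

We claim that $\E[W_m\mid\mathcal G_m]=U_m^+/b^2$. This is the definition of $r_2$ for $m=2$, and by induction
$$\E[W_m\mid\mathcal G_m]=r_m\,\E\big[\E[W_{m-1}\mid\mathcal G_{m-1}]\mid\mathcal G_m\big]=\frac{r_mJ_m}{b^2}=\frac{U_m^+}{b^2}.$$
This proves \eqref{eq:sieve}. Hence $b^2p_m=\E[U_m^+]$, and the bounds on $p_m$ follow from Lemma~\ref{l:U}(ii). Finally,
\begin{equation}\label{eq:cost}
\E[T_M]=2+\frac1{b^2}\sum_{m=2}^{M-1}\E[U_m^+],
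\end{equation}
and $\sum_{m=2}^{M-1}1/m\le\log M$.
\end{proof}

For the sharp upper bound, we estimate small mispricings by plain nested simulation and use the sieve only to look for large ones.

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
Set
$$M:=\lceil L^{1/4}\eps^{-2}\rceil,\qquad w:=L^{1/8}\eps^2,\qquad n_1:=\lceil L^{1/2}\rceil,\qquad\beta_1:=2\exp(-2L^{1/8}),$$
and let $\eps$ be so small that $\beta_1<\beta$. Define $\alpha_1:=\E[\min(U_M^+,w)]$ and $\alpha_2:=\E[(U_M-w)^+]$. Then $\alpha_1+\alpha_2=\E[U_M^+]\ge\delta^2$.

\emph{Stage 1.} Draw $n_1$ models from $\mu$ and $M$ residuals in each. Let $\hat\alpha$ be the average of the $n_1$ values $\min(U_M^+,w)$, and put $A:=\hat\alpha+L^{-1/16}\eps^2$. Hoeffding's inequality gives
\begin{equation}\label{eq:A}
\Pb\big(\alpha_1\le A\le\alpha_1+2L^{-1/16}\eps^2\big)\ge1-\beta_1 .
\end{equation}
If $A>(1-1/L)\eps^2$, reject and set $n_2:=0$.

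\emph{Stage 2.} Otherwise run
$$n_2:=\Big\lceil\frac{b^2}{\eps^2-A}\log\frac1{\beta-\beta_1}\Big\rceil$$
independent sieves of depth $M$. A survivor of step $M$ raises an alarm with probability $(U_M-w)^+/U_M^+$. Accept if there is no alarm. By \eqref{eq:sieve}, each sieve raises an alarm with probability $\alpha_2/b^2$.

\emph{Validity.} If $\delta\ge\eps$ and $A\ge\alpha_1$, then $\alpha_2\ge\eps^2-A$. So Stage 2, if it is reached, accepts with conditional probability at most $\exp(-n_2\alpha_2/b^2)\le\beta-\beta_1$. Together with \eqref{eq:A}, this shows that the procedure is an $(\eps,\beta)$-certificate.

\emph{Acceptance.} Now let $(g_\eps)$ be regular with ratio $\rho$. Lemma~\ref{l:U}(i) and the Cauchy--Schwarz inequality yield
$$\E|U_M-D(\Theta)^2|\le\frac{2\delta\sbar}{\sqrt M}+\frac{2\sbar^2}{M}=o(\eps^2).$$
Hence $\alpha_1\le(\rho^2+o(1))\eps^2$. Since $w/\eps^2\to\infty$, regularity also gives $\alpha_2=o(\eps^2)$. On the event in \eqref{eq:A} we have $A\le(\rho^2+o(1))\eps^2$, so Stage 1 does not reject for small $\eps$. Off this event $n_2=O(L\eps^{-2})$, and $L\beta_1\to0$. Therefore
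\begin{equation}\label{eq:n2}
\E[n_2]\le(1+o(1))\frac{b^2\log(1/\beta)}{(1-\rho^2)\eps^2}.
\end{equation}
The expected number of alarms is $\E[n_2]\alpha_2/b^2\to0$, and so $\Pb(\text{accept})\to1$.

\emph{Cost.} By Lemma~\ref{l:U}(iii) and dominated convergence,
$$\E[U_m^+]\le\delta^2+\frac{2\delta\sbar}{\sqrt m}+\frac{\bar c_m}m,\qquad \bar c_m\to\frac{c_*\sbar^2}2,$$
where the sequence $(\bar c_m)$ depends on $P$ but not on $g$ or $\eps$. Since $\log M=(2+o(1))L$, equation \eqref{eq:cost} gives
$$b^2\,\E[T_M]\le2b^2+M\delta^2+4\delta\sbar\sqrt M+\sum_{m=2}^{M-1}\frac{\bar c_m}m=(c_*\sbar^2+o(1))L .$$
The sieves are independent of $n_2$, and Stage 1 uses $n_1M=O(L^{3/4}\eps^{-2})$ draws. The claim follows from $\E[T]=n_1M+\E[n_2]\,\E[T_M]$ and \eqref{eq:n2}.
\end{proof}

For the lower bound, we perturb $P$ at random so that every scale of mispricing contributes equally to $\delta^2$.

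\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Fix $\eta>0$ and $s>0$ such that $\Gamma_s:=\{\theta:\sigma_\theta\ge s\}$ satisfies $\sbar_s^2:=\int_{\Gamma_s}\sigma_\theta^2\,\mu(d\theta)>0$. Constants in $O(\cdot)$ may depend on $P,b,s,\eta$.

\emph{Step 1: embedding.} For $\theta\in\Gamma_s$, the law $\nu_\theta$ of $(X-h_0(\theta))/\sigma_\theta$ has mean $0$, variance $1$ and support in $[-b/s,b/s]$. We use Skorokhod's embedding \cite[Chapter 14]{Kal02}. It provides a random pair $u\le0\le v$ in the support of $\nu_\theta$, whose law depends measurably on $\theta$, with the following property. If $\tau$ is the first time at which an independent Brownian motion $B$ hits $\{u,v\}$, then $\xi:=B_\tau$ has law $\nu_\theta$ and $\E[\tau]=1$.

Let $P_\theta^\Delta$ be the law of $h_0(\theta)+\sigma_\theta\xi$ when $B$ has drift $\Delta\in[-1,1]$. It is supported in $[0,b]$, and $P^0_\theta=P_\theta$. Condition on $(u,v)$. Optional stopping gives $\E[e^{-2\Delta\xi}]=1$, hence $\E[\xi]=\Delta\E[\xi^2]+O(\Delta^2)$. Since $\xi^2=|uv|+(u+v)\xi$, it follows that $\E[\xi]=\Delta|uv|+O(\Delta^2)$. Taking $\Delta=0$ in the identity for $\xi^2$ shows that $|uv|$ has mean $1$. Thus the mean of $P_\theta^\Delta$ is
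\begin{equation}\label{eq:shift}
h_0(\theta)+\sigma_\theta\big(\Delta+O(\Delta^2)\big),\quad\text{uniformly in }\theta\in\Gamma_s .
\end{equation}
For $\theta\notin\Gamma_s$ we put $P_\theta^\Delta:=P_\theta$.

\emph{Step 2: a random alternative.} Let
$$a:=\eps L^3,\qquad a':=\frac1L,\qquad\ell:=\log\frac{a'}a=L-4\log L,\qquad\gamma:=\frac{(1-\rho^2+\eta)\eps^2}{\sbar_s^2\,\ell}.$$
For small $\eps$ we have $\gamma/(2a^2)\le L^{-6}$. So there is a probability measure $\Pi$ that has density $\gamma/(2|\Delta|^3)$ on $a\le|\Delta|\le a'$ and puts its remaining mass at $0$. It is symmetric and has second moment $\gamma\ell$.

By \ref{A2} we can split $\Gamma$ into $q$ cells of measure $1/q$. Draw $\Delta_1,\dots,\Delta_q$ independently from $\Pi$ and use the law $P_\theta^{\Delta_i}$ on cell $i$. The squared error of $g_\eps$ for this random kernel is a sum of $q$ independent terms in $[0,b^2/q]$. By \eqref{eq:shift} and the symmetry of $\Pi$, its expectation is
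$$\delta^2+O(\delta\gamma\ell)+\sbar_s^2\gamma\ell\,(1+O(1/L))=(1+\eta+o(1))\eps^2,$$
where $\delta$ is the error under $P$. For each small $\eps$, the error is therefore at least $\eps$ with probability tending to $1$ as $q\to\infty$. Let $\mathbb Q_q$ describe the run of the certificate on the random kernel, averaged over the $\Delta_i$. Then
\begin{equation}\label{eq:Q}
\limsup_{q\to\infty}\mathbb Q_q(\text{accept})\le\beta .
\end{equation}

\emph{Step 3: the information in a run.} We generate each draw at $\theta\in\Gamma_s$ by the embedding, with a new Brownian motion, and add $(u,v,\xi,\tau)$ to the record of the run. Fix $n\in\mathbb N$ and consider the record of the first $\min(T,n)$ draws together with the seed. Let $x_i$ and $t_i$ be the sums of the values $\xi$ and $\tau$ recorded in cell $i$. Note that $t_i=0$ implies $x_i=0$.

The rule for choosing the next model is the same under all kernels. By Girsanov's theorem, the likelihood ratio of the record for given drifts, relative to $P$, is therefore $\prod_i\exp(\Delta_ix_i-\Delta_i^2t_i/2)$. After integration over the drifts it becomes $\prod_i(1+y_i)$, where
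$$y_i:=\gamma\,G(x_i,t_i),\qquad G(x,t):=\int_a^{a'}\big(\cosh(\Delta x)e^{-\Delta^2t/2}-1\big)\frac{d\Delta}{\Delta^3}.$$
The factor $1+y_i$ is itself a likelihood ratio, namely for perturbing cell $i$ alone. Hence $\E[y_i]=0$, where expectations are now taken under $P$. By Lemma~\ref{l:compare}, the Kullback--Leibler divergence of the law of the record under $P$ from its law under $\mathbb Q_q$ satisfies
$$\mathrm{KL}=\sum_i\E[y_i-\log(1+y_i)]\le\gamma\,\E\Big[\Big(1+\frac1L\Big)\sum_iF(x_i,t_i)+\frac1L\sum_i(x_i^2+t_i)\Big],$$
with the function $F$ from \eqref{eq:F}. Both sums start at $0$, and each draw changes at most one pair $(x_i,t_i)$. Since $\E[\tau]=1$, Lemma~\ref{l:F} shows that a draw increases the first sum by at most $1/c_*$ in conditional mean. It increases the second by at most $\E[\xi^2+\tau]=2$ in conditional mean. Thus, for all $n$ and $q$,
\begin{equation}\label{eq:KL}
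\mathrm{KL}\le\gamma\Big(\frac{1+1/L}{c_*}+\frac2L\Big)\E[T].
\end{equation}

\emph{Step 4: conclusion.} The event that the certificate accepts after at most $n$ draws is determined by the record. By the data processing inequality, $\mathrm{KL}$ is at least the value of $\kl$ at the two probabilities of this event. Let $n\to\infty$ and then $q\to\infty$. For small $\eps$ we have $\Pb(\text{accept})>\beta$, so \eqref{eq:Q} and \eqref{eq:KL} give
$$\E[T]\ge(1-o(1))\,\frac{c_*}{\gamma}\,\kl\big(\Pb(\text{accept}),\beta\big)\ge(1-o(1))\,c_*\frac{\sbar_s^2\,L}{(1-\rho^2+\eta)\eps^2}\,\kl(p,\beta).$$
Now let $\eta\to0$ and $s\to0$. Then $\sbar_s\to\sbar$, and it remains to note that $\kl(1,\beta)=\log(1/\beta)$.
\end{proof}

\begin{remark}\label{r:smooth}
Let $\mu$ be uniform on $\Gamma=[0,1]$, let each $P_\theta$ be uniform on $\{0,b\}$, and take intervals as cells. Choose a smooth $\chi:\Gamma\to[0,1]$ that vanishes near the cell boundaries and equals $1$ outside a set of measure $1/q$. The kernels $\chi(\theta)P_\theta^{\Delta_i}+(1-\chi(\theta))P_\theta$ have infinitely differentiable price functions. Step 2 applies to them as well, and each of their draws can be generated from at most one draw of $P_\theta^{\Delta_i}$. For this $P$, the lower bound therefore holds even if certificates only have to be valid for smooth price functions.
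\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:estimate}]
By scaling we may assume $b=1$. Let $\bar M$ be the least power of two with $\bar M\ge\eps^{-2}$. Put $j:=\lceil C_0\log(2/\beta)\rceil$ for a large absolute constant $C_0$, and $n:=j\bar M$. Start $n$ sieves and let $K_m$ be the number that survive step $m$. Advance all of them to $m=2,4,8,\dots$ and stop at the first $m=M$ with $K_m\ge4n/m$ or $m=\bar M$. Then draw $n/M$ new models with $M$ residuals each, and let $Z_M$ be the average of their values $U_M^-=\max(-U_M,0)$. The output is
$$\hat\delta:=\sqrt{(K_M/n-Z_M)^+}.$$
Passing from $m$ to $2m$ costs at most $mK_m<4n$ draws. So $T\le n(4\log_2\bar M+1)$, as required.

For the analysis, let $K_m$ and $Z_m$ be defined for all powers of two $2\le m\le\bar M$. By Proposition~\ref{p:sieve}, $K_m$ is binomial with $\delta^2\le p_m\le\delta^2+1/m$, and $\E[K_m/n-Z_m]=\E[U_m]=\delta^2$. Chernoff's bounds give
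$$\Pb(K_m\ge4n/m)\le e^{-n/(2m)}\ \text{ if }m\delta^2\le1,\qquad\Pb(K_m<4n/m)\le e^{-n/m}\ \text{ if }m\delta^2\ge8.$$
These probabilities sum to at most $Ce^{-j/2}$. If none of the events occurs, then $M\delta^2<16$, and either $M\delta^2>1$ or $M=\bar M$. This leaves a deterministic set of at most five values $m$. Each of them satisfies $1/m\le d^2$, where $d:=\max(\delta,\eps)$.

For these values $p_m\le2d^2$, and $0\le U_m^-\le2/m$ by Lemma~\ref{l:U}(ii). The inequalities of Bernstein and Hoeffding yield
$$\Pb\Big(\Big|\frac{K_m}n-p_m\Big|>\frac{\eps d}2\Big)\le2e^{-n\eps^2/18},\qquad
\Pb\Big(|Z_m-\E Z_m|>\frac{\eps d}2\Big)\le2e^{-n\eps^2d^2m/8}.$$
Since $n\eps^2\ge j$ and $d^2m\ge1$, we obtain $|\hat\delta^2-\delta^2|\le\eps d$ with probability at least $1-Ce^{-j/18}\ge1-\beta$. If $\delta\ge\eps$, this gives $|\hat\delta-\delta|\le\eps d/\delta=\eps$. If $\delta<\eps$, it gives $|\hat\delta-\delta|\le\sqrt{\eps d}=\eps$.
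\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:stop}]
Let $N_0:=\lceil b^2\eps^{-2}\log(b/\eps)\log(2/\beta)\rceil$. In round $k=1,2,\dots$, train on $2^kN_0$ new draws and apply Theorem~\ref{t:estimate} with accuracy $\eps/4$ and failure probability $\beta2^{-k-2}$. Stop if $\hat\delta\le3\eps/4$. A function with error above $\eps$ is returned only if some estimate fails, which has probability at most $\beta$. Round $k$ costs at most $C2^kN_0$ draws. Once $2^kN_0\ge N_{\rm fit}$, each round is followed by another with conditional probability at most $1/4$. Summing the geometric series gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:unbounded}]
Let $b=1$ and $\Delta_j:=2^{-j}$ for $1\le j\le J$, where $\eps/4<\Delta_J\le\eps/2$. For each $j$ draw $n_j:=\lceil16\Delta_j^2/\eps^2\rceil\le32\Delta_j^2/\eps^2$ models from $\mu$. For each of them run a walk that starts at $1$. In each step, simulate a new batch of $64/\Delta_j^2$ residuals, move up by $1$ if the batch mean has absolute value at least $3\Delta_j/4$, and move down by $1$ otherwise. Stop the walk at $0$. Raise an alarm if it has not reached $0$ after $k:=\lceil8\log(100/\eps^2)\rceil$ steps. Accept if there is no alarm.

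By Chebyshev's inequality, a batch mean deviates from $D$ by $\Delta_j/4$ or more with probability at most $1/4$. If $|D|\ge\Delta_j$, the walk moves up with probability at least $3/4$ and raises an alarm with probability at least $2/3$. If $|D|\le\Delta_j/2$, it moves up with probability at most $1/4$. It then takes at most $2$ steps on average, and by Hoeffding's inequality it raises an alarm with probability at most $e^{-k/8}$. We also have the pointwise bounds
$$\sum_j\Delta_j^2\one_{\{|D|\ge\Delta_j\}}\ge\frac{D^2-\eps^2/4}4,\qquad\sum_j\Delta_j^2\one_{\{|D|>\Delta_j/2\}}\le\frac{16}3D^2.$$

If $\delta\ge\eps$, the first bound gives $\sum_jn_j\mu(|D|\ge\Delta_j)\ge3$, and we accept with probability at most $e^{-2}<1/4$.

Let $\delta\le\eps/40$. By the second bound, the expected number of drawn models with $|D|>\Delta_j/2$ is at most $171\delta^2/\eps^2<1/8$. The other models raise at most $11\eps^{-2}e^{-k/8}<1/8$ alarms on average. So we accept with probability at least $3/4$, and
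$$\E[T]\le\sum_j\frac{128\,n_j}{\Delta_j^2}+\frac18\cdot\frac{64k}{\Delta_J^2}\le\frac{CL}{\eps^2}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
\emph{Upper bounds.} Independent models from $\mu$ are almost surely distinct by \ref{A2}. For (iii), simulate all $k$ batches in the preceding proof in advance. This costs $O(Jk\eps^{-2})=O(L^2\eps^{-2})$. For (ii), average $U_M$ over $n$ models and accept if the average is below $\eps^2/2$. By Lemma~\ref{l:U}(i), the average has mean $\delta^2$ and variance at most $(5b^2\delta^2+4b^4/M^2)/n$. Chebyshev's inequality shows that $n=O(\eps^{-2}+M^{-2}\eps^{-4})$ suffices.

\emph{Lower bounds.} By scaling let $b=2$. Take $g\equiv1$ and residuals $\pm1$ with mean $D(\theta)$. For $\sqrt2\eps\le\Delta\le1$ let $\Pi_\Delta$ be the law that gives each of the values $\pm\Delta$ the probability $p/2$, where $p:=2\eps^2/\Delta^2$, and puts the remaining mass at $0$.

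By separability and \ref{A2}, there is a refining sequence of finite partitions of $\Gamma$ that separates points and whose largest cell measure tends to $0$. Let $D$ be constant on the cells, with independent values from $\Pi_\Delta$. Along the sequence, with probability tending to $1$, we have $\delta\ge\eps$ and the $\theta_i$ lie in distinct cells. So a test distinguishes $D=0$ from independent $D(\theta_i)\sim\Pi_\Delta$, with both error probabilities at most $1/4$. The total variation distance between the two laws of the data, averaged over the design, must be at least $1/2$.

This distance is at most $\frac12\sqrt{\prod_i(1+\chi_i^2)-1}$, where $\chi_i^2$ is the chi-square divergence for the model $\theta_i$. With independent $D,D'\sim\Pi_\Delta$,
\begin{equation}\label{eq:chi}
\chi_i^2=\E[(1+DD')^{M_i}]-1\le p^2\big(\cosh(M_i\Delta^2)-1\big).
\end{equation}

(i) For $M_i=1$, the equality in \eqref{eq:chi} gives $\chi_i^2=0$. So there is no test.

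(ii) For $\Delta=\sqrt2\eps$ we get $\prod_i(1+\chi_i^2)\le\exp(2NM\eps^4)$, which forces $2NM\eps^4\ge\log2$. For $\Delta=1$, the distance is at most the probability that some $D(\theta_i)$ is nonzero. This is at most $2\eps^2N/M$, which forces $N\ge M/(4\eps^2)$.

(iii) We may assume $N\le L^2\eps^{-2}$. Consider $\Delta=2^{-j}$ for all $j\ge0$ with $4^j\le1/\eps$. There are at least $L/2$ such $j$, and $p=p(j)=2\eps^24^j\le2\eps$. Call $\theta_i$ \emph{long} for $j$ if $M_i4^{-j}\ge L/2$, and let $n(j)$ be the number of long models. Setting $D=0$ in the long models changes the law of the data by at most $p(j)n(j)$ in total variation. For the other models, \eqref{eq:chi} gives
$$\chi_i^2\le p(j)^2M_i4^{-j}e^{L/2}\le4\eps^{5/2}M_i,$$
and these terms sum to $o(1)$. So the distance is at most $p(j)n(j)+o(1)$, uniformly in $j$ and the design. Moreover,
$$\sum_jp(j)n(j)\le2\eps^2\sum_i\ \sum_{j\ge0:\,4^j\le2M_i/L}4^j\le\frac{6\eps^2N}L.$$
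Averaging over $j$ gives $1/2\le12\eps^2N/L^2+o(1)$, as required.
\end{proof}

\section{Case study}\label{sec:case}

The parameters in the proof of Theorem~\ref{t:main}(i) are chosen for the limit $\eps\to0$. At practical tolerances one can use Remark~\ref{r:binomial} directly. The figures in this section are computed from formulas and are not simulation results.

Let the payoff take values in $[0,1]$, so that $\sbar^2\le1/4$. We want to reject if $\delta\ge\eps$ and to accept if $\delta\le\eps/2$, each with probability at least $95\%$. Run $n=15/\eps^2$ sieves of depth $M=5/\eps^2$ and accept if at most $8$ survive. By Proposition~\ref{p:sieve}, the expected number of survivors is at least $15$ in the first case and at most $4.5$ in the second. The corresponding Poisson error probabilities are below $0.038$ and $0.041$, and the binomial ones differ from them by at most $\eps^2$. If $\delta\le\eps/2$, the expected number of draws is at most
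$$\frac{15}{\eps^2}\Big(3.25+\frac14\log\frac5{\eps^2}\Big).$$

For comparison, take a digital option whose price is close to $1/2$ in all models. Then $Y_1Y_2$ has standard deviation about $1/4$. By the normal approximation, twin Monte Carlo needs about $2.4\,\eps^{-4}$ draws for the same task. Deciding between $|D(\theta)|\le\eps/2$ and $|D(\theta)|\ge\eps$ for a single $\theta$ by classical Monte Carlo needs about $10.8\,\eps^{-2}$ draws.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\eps$ & twin Monte Carlo & sieve (upper bound) & one model only\\ \hline
$10^{-2}$ & $2.4\cdot10^{8}$ & $9.0\cdot10^{5}$ & $1.1\cdot10^{5}$\\
$10^{-3}$ & $2.4\cdot10^{12}$ & $1.1\cdot10^{8}$ & $1.1\cdot10^{7}$\\
$10^{-4}$ & $2.4\cdot10^{16}$ & $1.3\cdot10^{10}$ & $1.1\cdot10^{9}$\\ \hline
\end{tabular}
\end{center}

In this range, validating the whole price function costs about as much as validating ten single prices, whatever the dimension of $\Gamma$.

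\appendix
\section{Estimates for Brownian motion}

Let $\kappa:=1/c_*=\sqrt{\pi e/8}$. Define $f(z):=0$ for $0\le z\le1$ and
$$f(z):=\kappa(z-1)^2+\kappa\int_1^z(z-r)^2e^{(r^2-1)/2}\,dr,\qquad z>1.$$
Then $f'''(z)=2\kappa e^{(z^2-1)/2}$ for $z>1$, and l'H\^opital's rule gives
\begin{equation}\label{eq:growth}
f(z)\sim2\kappa z^{-3}e^{(z^2-1)/2},\qquad z\to\infty.
\end{equation}
On $\mathcal S:=(\R\times(0,\infty))\cup\{(0,0)\}$ we put
\begin{equation}\label{eq:F}
F(x,t):=t\,f(|x|/\sqrt t),\qquad F(0,0):=0.
\end{equation}

\begin{lemma}\label{l:F}
Let $B$ be a standard Brownian motion, $\tau$ an integrable stopping time and $(x,t)\in\mathcal S$. Then
$$\E[F(x+B_\tau,t+\tau)]\le F(x,t)+\kappa\,\E[\tau].$$
\end{lemma}

\begin{proof}
For $z>1$ let $\psi:=f''-zf'+2f$. Then $\psi'=f'''-zf''+f'$ and $\psi''=f''''-zf'''=0$. As $z\downarrow1$, we have $f,f'\to0$ and $f'',f'''\to2\kappa$, so $\psi\to2\kappa$ and $\psi'\to0$. Hence $\psi\equiv2\kappa$. Off the curves $|x|=\sqrt t$ this means
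$$\partial_tF+\tfrac12\partial_x^2F=\kappa\,\one_{\{|x|>\sqrt t\}}\le\kappa.$$
For $t>0$ the function $F$ has locally Lipschitz first derivatives. So It\^o's formula with generalized derivatives applies \cite[Section 2.10]{Kry80}. Since $F\ge0$, localization and Fatou's lemma prove the claim for $t>0$.

For $(x,t)=(0,0)$ we apply this from a time $r>0$ on and find
$$\E[F(B_\tau,\tau)\one_{\{\tau>r\}}]\le\E[F(B_r,r)]+\kappa\,\E[\tau]=r\,\E[f(|B_1|)]+\kappa\,\E[\tau].$$
The expectation $\E[f(|B_1|)]$ is finite by \eqref{eq:growth}. Letting $r\to0$ completes the proof.
\end{proof}

\begin{lemma}\label{l:compare}
There is $L_0$ such that the following holds for $L\ge L_0$. Let $0<a<a'$ with $\log(a'/a)\le L$, and let $0<\gamma\le2a^2L^{-6}$. For $(x,t)\in\mathcal S$ put $y:=\gamma G(x,t)$, where
$$G(x,t)=\int_a^{a'}\big(\cosh(\Delta x)e^{-\Delta^2t/2}-1\big)\Delta^{-3}\,d\Delta .$$
Then $y\ge-L^{-6}$ and
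$$y-\log(1+y)\le\gamma\Big(\Big(1+\frac1L\Big)F(x,t)+\frac{x^2+t}L\Big).$$
\end{lemma}

\begin{proof}
We may assume $x\ge0$ and $t>0$. Let $z:=x/\sqrt t$. At $x=0$ we have
$$-Lt/2\le G(0,t)\le0,\qquad\partial_xG(0,t)=0,\qquad0\le\partial_x^2G(0,t)\le L.$$
For all $x\ge0$,
$$0\le\partial_x^3G(x,t)\le\int_0^\infty\cosh(\Delta x)e^{-\Delta^2t/2}\,d\Delta=\sqrt{\frac\pi{2t}}\,e^{z^2/2}=\frac{2\kappa}{\sqrt t}\,e^{(z^2-1)/2}.$$
Taylor's formula in $x$ therefore gives
$$-\frac{Lt}2\le G(x,t)\le\frac{Lx^2}2+\kappa t\int_0^z(z-r)^2e^{(r^2-1)/2}\,dr\le\frac{Lx^2}2+\kappa x^2+F(x,t).$$
In the last step, the part of the integral with $r\le1$ was bounded by $z^2$. For $L\ge2\kappa$ we conclude that
\begin{equation}\label{eq:y}
|y|\le\gamma\big(F(x,t)+L(x^2+t)\big).
\end{equation}
Moreover, $0\le\cosh(\Delta x)e^{-\Delta^2t/2}\le e^{z^2/2}$, and so $-L^{-6}\le y\le L^{-6}e^{z^2/2}$.

If $|y|\le L^{-2}$, then $y-\log(1+y)\le y^2\le L^{-2}|y|$, and \eqref{eq:y} gives the claim. Otherwise $y>L^{-2}$ and hence $e^{z^2/2}>L^4$. For large $L_0$, \eqref{eq:growth} then implies $f(z)\ge(z^2+1)e^{z^2/4}\ge L^2(z^2+1)$, that is, $F(x,t)\ge L^2(x^2+t)$. By \eqref{eq:y},
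$$y-\log(1+y)\le y\le\gamma(1+1/L)F(x,t).\qedhere$$
\end{proof}

\section{Moments of the \texorpdfstring{$U$}{U}-statistic}

\begin{lemma}\label{l:U}
Let $Y_1,Y_2,\dots$ be i.i.d.\ with values in $[-b,b]$, mean $D$ and variance $\sigma^2$, and let $m\ge2$.
\begin{enumerate}[label=(\roman*)]
\item $\E[U_m]=D^2$ and $\Var[U_m]\le4D^2\sigma^2/m+4\sigma^4/m^2$.
\item $U_m\ge-2b^2/m$ and $D^2\le\E[U_m^+]\le D^2+\sigma^2/m$.
\item $\E[U_m^+]\le D^2+2|D|\sigma/\sqrt m+c_m/m$, where $c_m\in[0,\sigma^2]$ depends only on the law of $Y_1-D$, and $c_m\to c_*\sigma^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar Y_m$ be the sample mean and $U_m^0$ the statistic $U_m$ of the variables $Y_i-D$. Then
\begin{equation}\label{eq:dec}
U_m=D^2+2D(\bar Y_m-D)+U_m^0 .
\end{equation}
The last two terms are centered and uncorrelated, and $\E[(U_m^0)^2]=2\sigma^4/(m(m-1))\le4\sigma^4/m^2$. This proves (i).

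We have $m(m-1)U_m=m^2\bar Y_m^2-\sum_{i\le m}Y_i^2$ and $m\bar Y_m^2\le\sum_{i\le m}Y_i^2\le mb^2$. Hence $-b^2/(m-1)\le U_m\le\bar Y_m^2$. Together with (i), this proves (ii).

For (iii) let $c_m:=m\E[(U_m^0)^+]=\frac m2\E|U_m^0|\le\sigma^2$. The inequality follows from \eqref{eq:dec}. By the central limit theorem and the law of large numbers, $mU_m^0$ converges in law to $\sigma^2(Z^2-1)$ with $Z$ standard normal. Since $mU_m^0$ is bounded in $\mathcal L^2$, we get $c_m\to\sigma^2\E[(Z^2-1)^+]$. With the standard normal density $\varphi$,
$$\E[(Z^2-1)^+]=2\int_1^\infty(z^2-1)\varphi(z)\,dz=2\varphi(1)=\frac{c_*}2.\qedhere$$
\end{proof}

\end{document}
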